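\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,enumitem,float,algorithm,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\zh}{\widehat{\bm{z}}}
\newcommand{\zt}{\widetilde{\bm{z}}}
\newcommand{\zb}{\bar{\bm{z}}}
\newcommand{\sh}{\widehat{\sigma}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
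\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PN}{P_{\mathcal{N}}}
\newcommand{\PM}{P_{\mathcal{M}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{An Accelerated Inexact Progressive Hedging Algorithm\\
with Bounded Inner Work for Monotone\\
Multistage Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated proximal methods for monotone inclusions are usually analyzed with subproblem errors that decay faster than the steps, at the price of a logarithmic factor in inner work. We show that errors of the same order as the steps are harmless once the update is corrected by the subproblem residual. The proof compares an inexact run with the exact run from the same point, and it gives three results. First, for any maximally monotone operator with a zero, Halpern anchoring of the constant-stepsize hybrid proximal extragradient method yields a best-iterate residual of order $1/k$ under the original Solodov--Svaiter criterion, for every relative error below one. Second, for solvable monotone multistage stochastic variational inequalities and a fixed compatible metric, we add anchoring and restarts to the lagged progressive hedging algorithm (PHA) of Zhang, Yang, and Sun. Without knowing any problem constant, the new method reaches residual $\tau$ in $O(1/\tau)$ outer iterations, and in $O((1+\kappa)\log(1/\tau))$ under a linear error bound with modulus $\kappa$. In high dimension, these orders are optimal for deterministic methods that solve the same subproblems exactly. After the first outer iteration, each scenario only has to reduce the error of its previous candidate by a fixed factor. An $L$-Lipschitz scenario mapping is therefore evaluated $O((1+L)/\tau)$ times in total. Third, with a fixed metric, the unaccelerated lagged PHA obeys the same bound per outer iteration, and on every solvable instance its iteration count is at most a constant multiple of the summed halving times of exact PHA. Its admissible parameter range is sharp.
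\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A multistage stochastic variational inequality (SVI) describes optimal or equilibrium decisions that are taken in stages while uncertainty unfolds \cite{RW17,RS19}. On a tree with $s$ scenarios, its extensive form is
\begin{equation}\label{SVI}
\text{find}\quad \bx\in\cN,\ \bw\in\cM\quad\text{with}\quad \bw_i\in\cT_i(\bx_i),\quad i=1,\ldots,s,
\end{equation}
where $\cN$ is the subspace of nonanticipative decisions and $\cM=\cN^\perp$. Each $\cT_i$ is maximally monotone on $\mathbb{R}^d$. The main example is $\cT_i=F_i+N_{C_i}$, with $F_i$ continuous and monotone and $N_{C_i}$ the normal cone of a nonempty closed convex set.

The standard decomposition method for \eqref{SVI} is the progressive hedging algorithm (PHA) \cite{RW91,RS19}. With unit penalty, it repeats
\begin{equation}\label{eq:pha}
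\left\{\begin{aligned}
\textbf{Step 1: }&\text{find $\by_i$ with }\ \bx_i^k+\bw_i^k-\by_i\in\cT_i(\by_i),\quad i=1,\ldots,s,\\
\textbf{Step 2: }&\text{set }\ \bx^{k+1}=\PN\by,\quad \bw^{k+1}=\bw^k-\PM\by .
\end{aligned}\right.
\end{equation}
Step~1 is normally carried out by an iterative subsolver. The cost of the method is then governed by two quantities, the number of outer iterations and the inner work in each of them. The stopping criterion of the subsolver affects both.

\emph{Absolute-type} criteria \cite{R76} prescribe the errors in advance. They combine readily with Halpern anchoring, which lowers the number of outer iterations needed for a residual $\tau$ from $O(\tau^{-2})$ to the optimal $O(\tau^{-1})$ \cite{Lieder,Kim,ParkRyu}. However, the analyses of inexact Halpern iterations in \cite{Diak,AKW,YRflock} let the ratio of the error to the step tend to zero, and so lose a factor $\log(1/\tau)$ in inner work.

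\emph{Relative-type} criteria keep this ratio fixed. They go back to the hybrid proximal extragradient (HPE) method of Solodov and Svaiter \cite{SS99}, and were carried over to partial inverses and PHA in \cite{BSS,BLP}. The pointwise complexity of the HPE method is $O(\tau^{-2})$ \cite{MS10}, and a regularized variant achieves $O(\tau^{-1}\log(1/\tau))$ \cite{AMS16}.

Zhang, Yang, and Sun \cite{ZYS} recently introduced a \emph{lagged} relative-type criterion. In their method, iVMPHA-Lag, every scenario holds an error budget built from its past progress, so that its tolerance is known before the subsolver starts. They prove global convergence and, under metric subregularity with modulus $\kappa$, a linear rate that corresponds to $O((1+\kappa)^2\log(1/\tau))$ outer iterations. In their experiments with a fixed metric, the method takes almost the same number of outer iterations as exact PHA with a small fraction of the inner work. Their theory gives only finite termination of the inner loops, and they leave the total inner work open. This leads to the question studied here.

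\begin{tcolorbox}[colback=white]
\emph{Can an inexact PHA keep the iteration complexity of the best exact method while each scenario performs only a bounded amount of inner work per outer iteration?}
\end{tcolorbox}

We show that it can, for solvable monotone problems, a fixed compatible metric, and subsolvers that halve their error at bounded cost. Our results are the following.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item We prove a comparison inequality between an inexact run and the exact run from the same point (Proposition~\ref{prop:track}). It implies that the anchored HPE method with a constant stepsize has best-iterate complexity $O(\tau^{-1})$ for every relative error below one (Theorem~\ref{thm:hpe}). The method has a single loop and uses the criterion of \cite{SS99} unchanged. To our knowledge, this is the first pointwise bound of optimal order under that criterion.

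\item We propose iAPHA-Lag, an anchored and restarted PHA with lagged budgets. It converges globally and needs $O(\tau^{-1})$ outer iterations (Theorem~\ref{thm:global}). Under a linear error bound it needs $O((1+\kappa)\log(1/\tau))$, without knowing $\kappa$ (Theorem~\ref{thm:linear}). From the second outer iteration on, every warm start is within a fixed factor of its tolerance, whatever the tree, the probabilities, and the operators (Theorem~\ref{thm:inner}). If $F_i$ is $L_i$-Lipschitz and projections onto $C_i$ are available, scenario $i$ thus needs $O((1+L_i)/\tau)$ evaluations in total (Theorem~\ref{thm:total}). These orders match known deterministic lower bounds in high dimension (Remark~\ref{rem:opt}).

\item For iVMPHA-Lag itself, we prove the same bound on the inner work per outer iteration, and we bound its iteration count on every instance by the halving times of exact PHA (Theorem~\ref{thm:inherit}). The parameter range in \cite{ZYS} is sharp, and the residual correction cannot be dropped from the anchored method (Proposition~\ref{prop:sharp}).
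\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:alg} states the algorithm, bounds its inner loops, and discusses related schemes. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:work} treats the total work, and Section~\ref{sec:concl} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Multistage SVI and the metric}

Let $p_i>0$ be the scenario probabilities. We write $|\cdot|$ for the Euclidean norm on $\mathbb{R}^d$, and equip $\cH=(\mathbb{R}^d)^s$ with the inner product $\langle\bx,\by\rangle=\sum_ip_i\bx_i^\top\by_i$ and its norm $\|\cdot\|$. The subspace $\cM$ and the projections $\PN$ and $\PM$ refer to this inner product. Let $\cT=\prod_i\cT_i$. A pair $(\bx,\bw)\in\cN\times\cM$ is identified with $\bz=\bx+\bw$. Under this identification, the solutions of \eqref{SVI} form a closed convex set $\Omega\subseteq\cH$. \emph{We assume throughout that $\Omega\neq\varnothing$.}

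The size of $\bv\in\cH$ in scenario $i$ is measured by $[\bv]_i:=(|(\PN\bv)_i|^2+|(\PM\bv)_i|^2)^{1/2}$. Clearly,
\begin{equation}\label{eq:local}
\textstyle\sum_ip_i[\bv]_i^2=\|\bv\|^2,\qquad |\bv_i|\le\sqrt2\,[\bv]_i .
\end{equation}

A metric $B=\operatorname{Diag}(B_1,\ldots,B_s)$ with symmetric positive definite blocks is \emph{compatible} if $B\cN\subseteq\cN$ \cite{ZYS}. In that case $B^{\pm1/2}$ preserve $\cN$ and $\cM$. Passing to $B^{-1/2}\bx$, $B^{1/2}\bw$, and $B^{1/2}\cT B^{1/2}$ turns PHA with metric $B$ into \eqref{eq:pha}. We therefore take $B=I$. All results hold for any \emph{fixed} compatible metric, with norms, projections, and constants read in the scaled variables.

\subsection{Approximate resolvent steps}\label{subsec:steps}

Let $\cS$ be maximally monotone on a real Hilbert space, and put $J=(I+\cS)^{-1}$ and $R=I-J$. Then $J$ is nonexpansive and $R\bz\in\cS(J\bz)$. For $\varepsilon\ge0$, the relation $\bg\in\cS^\varepsilon(\bze)$ means that $\langle\bze-\bze',\bg-\bg'\rangle\ge-\varepsilon$ whenever $\bg'\in\cS(\bze')$. We then call $(\bze,\bg,\varepsilon)$ a \emph{trial triple}. Relative to a center $\bz$, its \emph{progress}, \emph{error}, and \emph{corrected point} are
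\begin{equation}\label{eq:triple}
\ba:=\bz-\bze,\qquad e:=\bigl(\|\bg-\ba\|^2+2\varepsilon\bigr)^{1/2},\qquad \zh:=\bz-\bg .
\end{equation}
If $e=0$, then $\bze=\zh=J\bz$. The HPE method \cite{SS99} accepts a triple when $e\le\gamma\|\ba\|$, with $\gamma\in[0,1)$ fixed, and moves to $\zh$. A constant stepsize is absorbed into $\cS$.

\begin{definition}
A trial triple is a \emph{$\tau$-solution} if $(\|\bg\|^2+2\varepsilon)^{1/2}\le\tau$.
\end{definition}

By the triangle inequality, for any center,
\begin{equation}\label{eq:cert}
(\|\bg\|^2+2\varepsilon)^{1/2}\le\|\ba\|+e .
\end{equation}
We use the following bound for the exact Halpern iteration. It holds for every nonexpansive mapping with a fixed point, and we state it for $J$.

\begin{lemma}[Lieder \cite{Lieder}]\label{lem:lieder}
Let $\cS^{-1}(0)\ne\varnothing$ and $\zt^{k+1}=\frac1{k+2}\zt^0+\frac{k+1}{k+2}J\zt^k$. Then $(k+1)\|R\zt^k\|\le2\dist(\zt^0,\cS^{-1}(0))$ for all $k\ge0$.
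\end{lemma}

\subsection{Partial inverse and scenario candidates}

For problem \eqref{SVI}, we let $\cS$ be Spingarn's partial inverse of $\cT$ \cite{Spingarn}. Its graph is the image of the graph of $\cT$ under
\begin{equation}\label{eq:pi}
(\by,\bu)\mapsto(\bze,\bg):=(\PN\by+\PM\bu,\ \PN\bu+\PM\by).
\end{equation}
This linear bijection satisfies $\langle\bze,\bg\rangle=\langle\by,\bu\rangle$ and $\bze+\bg=\by+\bu$. Hence $\cS$ is maximally monotone, $\cS^{-1}(0)=\Omega$, and \eqref{eq:pha} reads $\bz^{k+1}=J\bz^k$.

A \emph{candidate} of scenario $i$ is a triple $(\by_i,\bu_i,\varepsilon_i)$ with $\bu_i\in\cT_i^{\varepsilon_i}(\by_i)$. Its \emph{error at} $\bz_i\in\mathbb{R}^d$ is
\begin{equation*}
e_i:=\bigl(|\by_i+\bu_i-\bz_i|^2+2\varepsilon_i\bigr)^{1/2}.
\end{equation*}
Given one candidate per scenario, \eqref{eq:pi} and $\varepsilon=\sum_ip_i\varepsilon_i$ define a trial triple for $\cS$, with
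\begin{equation}\label{eq:agg}
\textstyle\bg-\ba=\by+\bu-\bz,\qquad e^2=\sum_ip_ie_i^2 .
\end{equation}
This triple is a $\tau$-solution exactly when $\|\PM\by\|^2+\|\PN\bu\|^2+2\varepsilon\le\tau^2$. Thus $\tau$ bounds the violation of each of the three conditions in \eqref{SVI}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{An anchored progressive hedging algorithm with a lagged stopping criterion}\label{sec:alg}

The method is stated as Algorithm~\ref{alg}. Budgets without a scenario index are aggregates: $\sigma_k^2=\sum_ip_i\sigma_{i,k}^2$ and $\sh_k^2=\sum_ip_i\sh_{i,k}^2$.

\begin{algorithm}[H]
\caption{iAPHA-Lag for problem \eqref{SVI}}\label{alg}
Choose $\bz^0\in\cH$, a starting candidate and a budget $\sigma_{i,0}>0$ for each scenario, and $\rho,\delta>0$ with $q:=\rho^2+\delta<1$. Set $\zb=\bz^0$, $\bar\sigma=\sigma_0$, and $n=0$. For $k=0,1,\ldots$:

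\medskip
\textbf{Step 1. Scenario subproblems.} Starting from its previous candidate, each scenario computes a candidate whose error at $\bz_i^k$ satisfies
\begin{equation}\label{eq:crit}
e_{i,k}\le\rho\,\sigma_{i,k}.
\end{equation}

\textbf{Step 2. Corrected update.} Form $\bg^k$ and $\ba^k$ by \eqref{eq:pi} and \eqref{eq:triple}, and set
\begin{equation}\label{eq:step2}
\zh^k=\bz^k-\bg^k,\qquad \sh_{i,k}^2=[\ba^k]_i^2+\delta\sigma_{i,k}^2 .
\end{equation}

\textbf{Step 3. Restart or anchor.} If $\sh_k\le\bar\sigma/2$, \emph{restart}: set $\beta_k=0$, $\zb=\zh^k$, $\bar\sigma=\sh_k$, and $n=0$. Otherwise set $\beta_k=1/(n+2)$ and increase $n$ by one. In both cases, put
\begin{equation}\label{eq:step3}
\bz^{k+1}=\beta_k\zb+(1-\beta_k)\zh^k,\qquad
\sigma_{i,k+1}^2=(1-\beta_k)^2\sh_{i,k}^2+\beta_k^2[\zb-\zh^k]_i^2 .
\end{equation}
\end{algorithm}

\begin{remark}\label{rem:alg}
\begin{enumerate}[label=(\roman*)]
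\item Steps 1 and 2 are one iteration of iVMPHA-Lag \cite{ZYS} with $B_k=I$. Taking $\beta_k\equiv0$ in \eqref{eq:step3} therefore recovers that method. As there, the tolerances are known before the inner iterations and are tested separately by the scenarios.
\item Step 3 moves the center toward the anchor $\zb$, which spoils the warm start. The last term of the budget update compensates each scenario for this displacement. Lemma~\ref{lem:fejer} shows that the convex combination in \eqref{eq:step3} pays for the extra budget.
\item The budget also triggers the restarts. No distance estimate, error-bound modulus, or target accuracy enters the algorithm.
\end{enumerate}
\end{remark}

The subsolvers are black boxes. To count their work, we use the following condition, which is not needed for the outer convergence results in Section~\ref{sec:conv}.

\begin{assumption}[Halving cost]\label{ass:A}
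Given any center $\bz_i$ and any candidate, the subsolver of scenario $i$ returns, with work at most $h_i$, a candidate whose error at $\bz_i$ is at most half as large.
\end{assumption}

\begin{theorem}[Bounded inner work]\label{thm:inner}
Let $\Gamma:=(16/\delta+10/\rho^2)^{1/2}$. In Algorithm~\ref{alg}, and also when $\beta_k\equiv0$, the candidate accepted by scenario $i$ at iteration $k$ has error at most $\Gamma\rho\,\sigma_{i,k+1}$ at the next center $\bz_i^{k+1}$. Under Assumption~\ref{ass:A}, scenario $i$ therefore spends work at most $h_i\lceil\log_2\Gamma\rceil$ in every outer iteration $k\ge1$.
\end{theorem}

\begin{proof}
Let $(\by,\bu)$ collect the accepted candidates. By \eqref{eq:agg}, their residual is $\bm\vartheta:=\by+\bu-\bz^k=\bg^k-\ba^k$. With $\bv:=\beta_k(\zb-\zh^k)$, we have $\bz^{k+1}=\bz^k-\bg^k+\bv$. Hence
\begin{equation*}
\by+\bu-\bz^{k+1}=\bm\vartheta+\bg^k-\bv=2\bm\vartheta+\ba^k-\bv .
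\end{equation*}
By \eqref{eq:local} and \eqref{eq:crit}, the error at $\bz_i^{k+1}$ is at most
\begin{equation*}
2e_{i,k}+|\ba_i^k|+|\bv_i|\le2\rho\sigma_{i,k}+\sqrt2\,[\ba^k]_i+\sqrt2\,[\bv]_i .
\end{equation*}
Since $\beta_k\le1/2$, we have $\sigma_{i,k+1}^2\ge\frac\delta4\sigma_{i,k}^2+\frac14[\ba^k]_i^2+[\bv]_i^2$. The Cauchy--Schwarz inequality bounds the last display by $(16\rho^2/\delta+8+2)^{1/2}\sigma_{i,k+1}=\Gamma\rho\,\sigma_{i,k+1}$. After $\lceil\log_2\Gamma\rceil$ halvings, \eqref{eq:crit} holds at iteration $k+1$.
\end{proof}

This bound holds in each iteration and each scenario, so it also controls the waiting time in a synchronous parallel implementation. Iteration $0$ is a one-time cost: it takes at most $\ell_i:=\lceil\log_2\max\{1,e_i^{\rm start}/(\rho\sigma_{i,0})\}\rceil$ halvings, where $e_i^{\rm start}$ is the error of the starting candidate at $\bz_i^0$.

\subsection{Comparison with related schemes}

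\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Inexact Halpern iterations.} The methods in \cite{Diak,AKW} replace $J\bz$ by an approximation and bound the effect of the error to first order. We move to the corrected point instead, after which only squared errors accumulate. The correction is due to Solodov and Svaiter \cite{SS99}.

\item \emph{Comparison with exact iterates.} The closest technique is that of Yoon and Ryu \cite{YRflock}. They transfer the exact Halpern rate to several anchored methods by showing that the iterates of the two methods stay within $O(1/k)$ of each other. For errors as large as the steps, our estimate of this distance is only $O(k^{-1/2})$, which is too weak. We compare the two sequences of \emph{residuals} in a weighted $\ell^2$ norm.

\item \emph{Methods for particular oracles.} Optimal residual bounds without logarithms are known for anchored extragradient-type methods applied to Lipschitz operators \cite{YR21,COZ}, and for finite sums by multistage regularization \cite{Zhou}. Sliding schemes \cite{LLZ} separate communication from local work for gap criteria. These methods prescribe their inner computations, whereas Algorithm~\ref{alg} accepts any subsolver and any maximally monotone $\cT_i$.

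\item \emph{Restarts and warm starts.} Restarted Halpern iterations under growth or error-bound conditions are studied in \cite{Diak,ParkRyu,LuYang}, and recently for inexact proximal augmented Lagrangian methods in \cite{HALM}. Our rule adapts the usual residual-based restart to the budget. Bounding inner work through warm starts is familiar from accelerated convex minimization \cite{Catalyst,RECAPP}.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convergence analysis}\label{sec:conv}

We first compare inexact and exact runs for a general operator. We then use this comparison to bound the time between two restarts of Algorithm~\ref{alg}.

\subsection{Comparison with the exact iteration}

In this subsection, $\cS$ is any maximally monotone operator on a real Hilbert space.

\begin{lemma}[One-step comparison]\label{lem:one}
Let $(\bze,\bg,\varepsilon)$ be a trial triple, with $\ba$, $e$, and $\zh$ defined by \eqref{eq:triple} at the center $\bz$. For every point $\zt$,
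\begin{equation}\label{eq:one}
\|\zh-J\zt\|^2+\|\ba-R\zt\|^2\le\|\bz-\zt\|^2+e^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bm d=\bz-\zt$, $\bm h=\bg-R\zt$, and $\bm b=\ba-R\zt$. Then $\zh-J\zt=\bm d-\bm h$, $\bze-J\zt=\bm d-\bm b$, and $\bg-\ba=\bm h-\bm b$. Since $R\zt\in\cS(J\zt)$ and $\bg\in\cS^\varepsilon(\bze)$, we have $\langle\bm d-\bm b,\bm h\rangle\ge-\varepsilon$. Therefore
\begin{equation*}
\|\bm d-\bm h\|^2+\|\bm b\|^2-\|\bm d\|^2=\|\bm h-\bm b\|^2-2\langle\bm d-\bm b,\bm h\rangle\le\|\bg-\ba\|^2+2\varepsilon=e^2 .\qedhere
\end{equation*}
\end{proof}

Two cases of \eqref{eq:one} are classical. For $\zt\in\cS^{-1}(0)$, it is the Fej\'er inequality of \cite{SS99}. For $\zt=\bz$, it is the subproblem error bound of \cite{SS00}, which gives
\begin{equation}\label{eq:same}
\|\zh-J\bz\|\le e,\qquad \|R\bz\|\le\|\ba\|+e .
\end{equation}
We apply it with $\zt$ running along an exact trajectory.

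\begin{proposition}[Tracking inequality]\label{prop:track}
Let $\beta_k\in[0,1)$, $A_0=1$, and $A_{k+1}=A_k/(1-\beta_k)$. Starting from $\zt^0=\bz^0$, let
\begin{equation}\label{eq:twin}
\bz^{k+1}=\beta_k\bz^0+(1-\beta_k)\zh^k,\qquad \zt^{k+1}=\beta_k\bz^0+(1-\beta_k)J\zt^k,
\end{equation}
where $\ba^k$, $e_k$, and $\zh^k$ come from an arbitrary trial triple at the center $\bz^k$. Then, for all $K\ge1$,
\begin{equation}\label{eq:track}
A_K^2\|\bz^K-\zt^K\|^2+\sum_{k<K}A_k^2\|\ba^k-R\zt^k\|^2\le\sum_{k<K}A_k^2e_k^2 .
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the two recursions gives $A_{k+1}(\bz^{k+1}-\zt^{k+1})=A_k(\zh^k-J\zt^k)$. Apply \eqref{eq:one} with $\bz=\bz^k$ and $\zt=\zt^k$, multiply by $A_k^2$, and sum over $k<K$.
\end{proof}

\begin{theorem}[Anchored HPE method]\label{thm:hpe}
Let $\cS^{-1}(0)\neq\varnothing$, $D=\dist(\bz^0,\cS^{-1}(0))$, and $\beta_k=1/(k+2)$ in \eqref{eq:twin}. Suppose that the trial triples $(\bze^k,\bg^k,\varepsilon_k)$ satisfy $e_k\le\gamma\|\ba^k\|$ with a fixed $\gamma\in[0,1)$. Then, for all $K\ge1$,
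\begin{equation}\label{eq:twosided}
\frac{\sum_{k<K}(k+1)^2\|R\zt^k\|^2}{(1+\gamma)^2}\le\sum_{k<K}(k+1)^2\|\ba^k\|^2\le\frac{\sum_{k<K}(k+1)^2\|R\zt^k\|^2}{(1-\gamma)^2},
\end{equation}
and
\begin{equation}\label{eq:hperate}
\min_{k<K}\bigl(\|\bg^k\|^2+2\varepsilon_k\bigr)^{1/2}\le2\sqrt3\,\frac{1+\gamma}{1-\gamma}\cdot\frac DK .
\end{equation}
\end{theorem}

\begin{proof}
Here $A_k=k+1$. For a sequence $(\bv^k)$, write $\|\bv\|_A=(\sum_{k<K}A_k^2\|\bv^k\|^2)^{1/2}$. By \eqref{eq:track}, $\|\ba-R\zt\|_A\le\gamma\|\ba\|_A$, and the triangle inequality yields \eqref{eq:twosided}. Lemma~\ref{lem:lieder} gives $\|R\zt\|_A\le2D\sqrt K$. Since $\sum_{k<K}A_k^2\ge K^3/3$, some $k<K$ has $\|\ba^k\|\le2\sqrt3D/((1-\gamma)K)$. Now \eqref{eq:hperate} follows from \eqref{eq:cert}.
\end{proof}

Note that \eqref{eq:twosided} compares the two methods on the same instance and from the same starting point.

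\subsection{Global convergence}

We return to Algorithm~\ref{alg}. Summing \eqref{eq:crit}--\eqref{eq:step3} over the scenarios and using \eqref{eq:local} gives
\begin{equation}\label{eq:budgets}
e_k\le\rho\sigma_k,\qquad \sh_k^2=\|\ba^k\|^2+\delta\sigma_k^2,\qquad \sigma_{k+1}^2=(1-\beta_k)^2\sh_k^2+\beta_k^2\|\zb-\zh^k\|^2 .
\end{equation}
All budgets are positive. With $c:=(1+\rho^2/\delta)^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:c}
\|\ba^k\|+e_k\le c\,\sh_k .
\end{equation}

Let $k_0=0$, and let $k_1<k_2<\cdots$ be the iterations that directly follow a restart. \emph{Epoch} $j$ consists of the iterations $k_j\le k<k_{j+1}$. Its anchor is $\bz^{k_j}$ and its reference budget is $\bar\sigma_j:=\sigma_{k_j}$, so that $\bar\sigma_{j+1}\le\bar\sigma_j/2$. Define
\begin{equation*}
E_j:=\bigl(\dist(\bz^{k_j},\Omega)^2+\bar\sigma_j^2\bigr)^{1/2},\qquad
\Phi_k(\bz^\star):=\|\bz^k-\bz^\star\|^2+\sigma_k^2\quad(\bz^\star\in\Omega).
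\end{equation*}
Let $\cB$ be the closed ball of radius $E_0$ around the projection of $\bz^0$ onto $\Omega$. As its center is a fixed point of $J$, we have $J\cB\subseteq\cB$.

\begin{lemma}[Stability]\label{lem:fejer}
For all $\bz^\star\in\Omega$ and all $k$,
\begin{equation}\label{eq:fejer}
\|\zh^k-\bz^\star\|^2+\sh_k^2\le\|\bz^k-\bz^\star\|^2+q\sigma_k^2 .
\end{equation}
Moreover, $\Phi_k(\bz^\star)\le\Phi_{k_j}(\bz^\star)$ whenever $k\ge k_j$. In particular, $E_j\le E_0$ and $\bz^k\in\cB$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:fejer}, which is the one-step estimate of \cite{ZYS}, follows from \eqref{eq:one} with $\zt=\bz^\star$ and \eqref{eq:budgets}. Next,
\begin{equation*}
\|\bz^{k+1}-\bz^\star\|^2=\beta_k\|\zb-\bz^\star\|^2+(1-\beta_k)\|\zh^k-\bz^\star\|^2-\beta_k(1-\beta_k)\|\zb-\zh^k\|^2 .
\end{equation*}
Add $\sigma_{k+1}^2$ and use $\beta_k^2\le\beta_k(1-\beta_k)$ and \eqref{eq:fejer}. For $k$ in epoch $j$, this gives
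\begin{equation*}
\Phi_{k+1}(\bz^\star)\le\beta_k\Phi_{k_j}(\bz^\star)+(1-\beta_k)\Phi_k(\bz^\star).
\end{equation*}
This includes the restart step, where $\beta_k=0$. The claims follow by induction.
\end{proof}

\begin{proposition}[Length of an epoch]\label{prop:epoch}
Every epoch is finite, and
\begin{equation}\label{eq:epoch}
k_{j+1}-k_j\le\frac{29}{1-q}\cdot\frac{E_j}{\bar\sigma_j}.
\end{equation}
\end{proposition}

\begin{proof}
Number the iterations of the epoch from $0$, and write $E=E_j$ and $\bar\sigma=\bar\sigma_j$. Suppose that none of the first $K\ge1$ iterations restarts. They then follow \eqref{eq:twin} with $\beta_k=1/(k+2)$. Put
\begin{equation*}
X^2=\sum_{k<K}(k+1)^2\sh_k^2,\qquad Y^2=\sum_{k<K}(k+1)^2\sigma_k^2 .
\end{equation*}
We bound each of $X$ and $Y$ in terms of the other.

By \eqref{eq:track}, Lemma~\ref{lem:lieder}, and $e_k\le\rho\sigma_k$, we have $\|\ba\|_A\le2E\sqrt K+\rho Y$. Since $X^2=\|\ba\|_A^2+\delta Y^2$, the triangle inequality in $\mathbb{R}^2$ gives
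\begin{equation}\label{eq:X}
X\le2E\sqrt K+\sqrt q\,Y .
\end{equation}

Apply Lemma~\ref{lem:fejer} with $\bz^\star$ the projection of $\zb$ onto $\Omega$. It gives $\|\zh^k-\bz^\star\|\le E$, so $\|\zb-\zh^k\|\le2E$. By \eqref{eq:budgets},
\begin{equation*}
(k+2)^2\sigma_{k+1}^2=(k+1)^2\sh_k^2+\|\zb-\zh^k\|^2\le(k+1)^2\sh_k^2+4E^2 .
\end{equation*}
Summing over $k<K-1$ and using $\bar\sigma\le E$, we get $Y^2\le X^2+4KE^2$. Thus $Y\le X+2E\sqrt K$, and \eqref{eq:X} yields
\begin{equation*}
X\le2\,\frac{1+\sqrt q}{1-\sqrt q}\,E\sqrt K\le\frac{8E\sqrt K}{1-q}.
\end{equation*}

On the other hand, $\sh_k>\bar\sigma/2$ for all $k<K$, so $X>\bar\sigma K^{3/2}/(2\sqrt3)$. It follows that $K<16\sqrt3\,E/((1-q)\bar\sigma)$. Adding the iteration that restarts, and using $16\sqrt3<28$ and $E\ge\bar\sigma$, we obtain \eqref{eq:epoch}.
\end{proof}

Let $K(\tau)$ be the number of outer iterations performed until the accepted candidates first form a $\tau$-solution.

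\begin{theorem}[Global convergence and complexity]\label{thm:global}
The sequence $\{\bz^k\}$ of Algorithm~\ref{alg} converges to a point $\bz^\infty\in\Omega$. For $0<\tau\le\sigma_0$,
\begin{equation}\label{eq:sub}
K(\tau)\le\frac{58\,c}{1-q}\cdot\frac{\bigl(\dist(\bz^0,\Omega)^2+\sigma_0^2\bigr)^{1/2}}{\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Put $t_j=c\bar\sigma_j$. By Proposition~\ref{prop:epoch}, there are infinitely many epochs, and $t_{j+1}\le t_j/2$. For $j\ge1$ and $k=k_j-1$, we have $\sh_k=\bar\sigma_j$ and $\zh^k=\bz^{k_j}$. By \eqref{eq:cert}, \eqref{eq:same}, and \eqref{eq:c}, iteration $k$ produces a $t_j$-solution, and
\begin{equation}\label{eq:restart}
\|\bz^{k_j}-J\bz^{k_j-1}\|\le t_j,\qquad \|R\bz^{k_j-1}\|\le t_j .
\end{equation}

Let $m$ be the first index with $t_m\le\tau$. Then $m\ge1$, because $t_0>\sigma_0\ge\tau$. By \eqref{eq:epoch},
\begin{equation}\label{eq:sum}
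K(\tau)\le k_m\le\frac{29}{1-q}\sum_{j<m}\frac{E_j}{\bar\sigma_j},\qquad t_j>2^{m-1-j}\tau\quad(j<m).
\end{equation}
Since $E_j/\bar\sigma_j\le cE_0/t_j$, the sum is at most $2cE_0/\tau$. This proves \eqref{eq:sub}.

The anchors lie in $\cB$, so they have a cluster point $\bz^\infty$. The graph of $\cS$ is closed and contains the pairs $(J\bz^k,R\bz^k)$. Hence \eqref{eq:restart} shows that $\bz^\infty\in\Omega$. Along a subsequence, $\Phi_{k_j}(\bz^\infty)\to0$. Lemma~\ref{lem:fejer} then gives $\Phi_k(\bz^\infty)\to0$.
\end{proof}

\subsection{Linear convergence}

The same run speeds up automatically when an error bound holds.

\begin{assumption}[Error bound on a set $U$]\label{ass:B}
There are $\kappa>0$ and $\nu\in(0,1]$ such that $\dist(\bze,\Omega)\le\kappa\|\bg\|^\nu$ for all $\bze\in U$ and $\bg\in\cS(\bze)$.
\end{assumption}

With $\nu=1$ and $U$ a neighborhood of $\bz^\infty$, this is the metric subregularity assumed in \cite{ZYS}.

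\begin{theorem}[Complexity under an error bound]\label{thm:linear}
Let $0<\tau\le\sigma_0$. Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If Assumption~\ref{ass:B} holds on $\cB$ with $\nu=1$, then
\begin{equation*}
K(\tau)\le\frac{29}{1-q}\Bigl(\frac{E_0}{\sigma_0}+c\,(2+\kappa)\log_2\frac{c\,\sigma_0}{\tau}\Bigr).
\end{equation*}
\item If it holds on $\cB$ with $\nu<1$, then $K(\tau)=O(\tau^{\nu-1})$ as $\tau\to0$.
\item If it holds with $\nu=1$ on a neighborhood of $\bz^\infty$, then $\|\bz^k-\bz^\infty\|=O(2^{-k/\Lambda})$, where $\Lambda=29c\,(2+\kappa)/(1-q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j\ge1$ be such that $J\bz^{k_j-1}\in U$. By \eqref{eq:restart} and Assumption~\ref{ass:B}, $\dist(\bz^{k_j},\Omega)\le t_j+\kappa t_j^\nu$. Since $\bar\sigma_j\le t_j$,
\begin{equation}\label{eq:ratio}
E_j/\bar\sigma_j\le c\,(2+\kappa t_j^{\nu-1}).
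\end{equation}

\emph{Statements (i) and (ii).} As $J\bz^k\in\cB$ for all $k$, \eqref{eq:ratio} holds for all $j\ge1$. We insert it into \eqref{eq:sum}. From $\tau<t_{m-1}\le2^{1-m}c\sigma_0$, we get $m-1<\log_2(c\sigma_0/\tau)$, which proves (i). For $\nu<1$, the second relation in \eqref{eq:sum} gives $\sum_{j<m}t_j^{\nu-1}\le\tau^{\nu-1}/(1-2^{\nu-1})$, which proves (ii).

\emph{Statement (iii).} Since $J\bz^k\to\bz^\infty$, \eqref{eq:ratio} holds for all large $j$. For these $j$, the epoch has length at most $\Lambda$, and $E_j\le c(2+\kappa)2^{-j}\sigma_0$. By Lemma~\ref{lem:fejer}, all $\bz^k$ with $k\ge k_j$ lie within distance $E_j$ of the projection of $\bz^{k_j}$ onto $\Omega$. Hence $\|\bz^k-\bz^\infty\|\le2E_j$. Finally, an iteration $k$ belongs to an epoch $j\ge k/\Lambda-O(1)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Total inner work}\label{sec:work}

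\subsection{The accelerated method}

\begin{theorem}[Total inner work]\label{thm:total}
Under Assumption~\ref{ass:A}, Algorithm~\ref{alg} finds a $\tau$-solution with total work at most
\begin{equation*}
h_i\bigl(\ell_i+\lceil\log_2\Gamma\rceil\,K(\tau)\bigr)
\end{equation*}
in scenario $i$, where $K(\tau)$ obeys Theorems~\ref{thm:global} and~\ref{thm:linear}. Suppose that $\cT_i=F_i+N_{C_i}$, where $F_i$ is monotone and Lipschitz on $\mathbb{R}^d$ with a known constant $L_i$. Then one halving can be performed with at most $86(1+L_i)$ evaluations of $F_i$ and $43(1+L_i)$ projections onto $C_i$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:inner}. For the second, fix a center $\bz_i$ and a candidate $(\by_i,\bu_i,\varepsilon_i)$ with error $e_i$. Put $G(\bv)=F_i(\bv)+\bv-\bz_i$ and $\lambda=1/(2+2L_i)$. The maximally monotone operator $\cS_i=\lambda(G+N_{C_i})$ has a unique zero $\by_i^*$, and $\bu_i^*:=\bz_i-\by_i^*\in\cT_i(\by_i^*)$. Since $(\by_i-\by_i^*)^\top(\bu_i-\bu_i^*)\ge-\varepsilon_i$,
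\begin{equation*}
e_i^2=|(\by_i-\by_i^*)+(\bu_i-\bu_i^*)|^2+2\varepsilon_i\ge|\by_i-\by_i^*|^2 .
\end{equation*}

Apply Theorem~\ref{thm:hpe} to $\cS_i$ with starting point $\by_i$. At a center $\bv$, use Tseng's step \cite{Tseng}:
\begin{equation*}
\bze=P_{C_i}(\bv-\lambda G(\bv)),\qquad \bg=\bv-\bze+\lambda(G(\bze)-G(\bv))\in\cS_i(\bze).
\end{equation*}
Its error is $\lambda|G(\bze)-G(\bv)|\le|\bv-\bze|/2$, so we may take $\gamma=1/2$. By \eqref{eq:hperate}, one of the first $K$ steps has $|\bg|\le6\sqrt3\,e_i/K$. For that step, $(\bze,\ \bg/\lambda-\bze+\bz_i,\ 0)$ is a candidate with error $|\bg|/\lambda\le12\sqrt3(1+L_i)e_i/K$. This is at most $e_i/2$ for $K=\lceil42(1+L_i)\rceil\le43(1+L_i)$. Each step costs two evaluations and one projection.
\end{proof}

\begin{remark}[Optimality]\label{rem:opt}
With one scenario, $\cS=\cT_1$, so lower bounds for monotone inclusions apply. Park and Ryu \cite{ParkRyu} prove the following. For $\mu\ge0$ and every deterministic method that outputs a point $\bz$ after $K$ evaluations of $J$, there is a maximally $\mu$-strongly monotone operator, in dimension $O(K)$ and with a zero $\bz^\star\ne\bz^0$, for which
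\begin{equation*}
\textstyle\|R\bz\|\ge D\big/\sum_{k=0}^K(1+2\mu)^k,\qquad D=\|\bz^0-\bz^\star\| .
\end{equation*}
By \eqref{eq:same}, a $\tau$-solution gives a point $\bz=\bze+\bg$ with $\|R\bz\|\le2\tau$. The case $\mu=0$ shows that \eqref{eq:sub} is optimal up to a constant when $\sigma_0\le\dist(\bz^0,\Omega)$. The case $\mu=1/\kappa$ shows that the order $\kappa\log(1/\tau)$ in Theorem~\ref{thm:linear}(i) is optimal for $\kappa\ge1$ as $\tau\to0$. Likewise, in high dimension, deterministic methods need $\Omega(LD/\tau)$ evaluations of a monotone $L$-Lipschitz mapping $F$ to reach $|F(\by)|\le\tau$ \cite{YR21}. For $L\ge1$, this matches Theorem~\ref{thm:total} apart from the one-time term $\ell_i$.
\end{remark}

\subsection{The unaccelerated method}

We now take $\beta_k\equiv0$, which is iVMPHA-Lag with a fixed metric. Theorem~\ref{thm:inner} bounds its work per outer iteration, so it remains to count the outer iterations. We do this in terms of exact PHA on the same instance.

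For $t>0$, the \emph{halving time} $N(t)$ is the least integer $N\ge1$ such that
\begin{equation*}
\bz\in\cB,\quad\dist(\bz,\Omega)\le t\quad\Longrightarrow\quad\dist(J^N\bz,\Omega)\le t/2 .
\end{equation*}
The continuous functions $\dist(J^N\cdot,\Omega)$ decrease pointwise to zero \cite{R76}, and $\cB$ is compact. So $N(t)$ is finite by Dini's theorem.

\begin{theorem}[Inheritance of the exact rate]\label{thm:inherit}
Let $\beta_k\equiv0$. For every integer $m\ge1$,
\begin{equation*}
\dist(\bz^k,\Omega)^2+\sigma_k^2\le4^{-m}E_0^2\qquad\text{whenever}\qquad k\ge\frac{36}{1-q}\sum_{j=0}^mN(2^{-j}E_0).
\end{equation*}
\end{theorem}

\begin{proof}
Let $V_k=\dist(\bz^k,\Omega)^2+\sigma_k^2$. Inequality \eqref{eq:fejer} uses only Steps 1 and 2. It shows that $\bz^k\in\cB$ and
\begin{equation}\label{eq:V}
V_{k+1}\le\dist(\bz^k,\Omega)^2+q\sigma_k^2=V_k-(1-q)\sigma_k^2 .
\end{equation}
Proposition~\ref{prop:track}, started at $\bz^k$, gives $\|\bz^{k+N}-J^N\bz^k\|^2\le\rho^2\sum_{l=k}^{k+N-1}\sigma_l^2$ for every $N\ge1$. Combine this with \eqref{eq:V} at index $k+N$. Using $\rho^2\le q$ and the triangle inequality in $\mathbb{R}^2$, we obtain
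\begin{equation}\label{eq:window}
V_{k+N+1}^{1/2}-\dist(J^N\bz^k,\Omega)\le\Bigl(q\sum_{l=k}^{k+N}\sigma_l^2\Bigr)^{1/2}\le\Bigl(\frac{q}{1-q}\,(V_k-V_{k+N+1})\Bigr)^{1/2}.
\end{equation}

Suppose that $V_k\le t^2$, and take $N=N(t)+N(t/2)$. Then $\dist(J^N\bz^k,\Omega)\le t/4$. If $V_{k+N+1}>t^2/4$, then \eqref{eq:window} shows that these $N+1$ iterations decrease $V$ by more than $(1-q)t^2/(16q)$. Between the levels $t^2$ and $t^2/4$, this can happen at most $12q/(1-q)$ times in a row. Hence $V\le t^2/4$ after at most $12q/(1-q)+1\le12/(1-q)$ such blocks of iterations.

Apply this with $t=2^{-j}E_0$ for $j=0,\ldots,m-1$, and write $N_j=N(2^{-j}E_0)$. The claim follows from $\sum_{j<m}(N_j+N_{j+1}+1)\le3\sum_{j\le m}N_j$.
\end{proof}

\begin{remark}
No error bound is assumed in Theorem~\ref{thm:inherit}. If exact PHA satisfies $\dist(J^k\bz,\Omega)\le Mk^{-\alpha}$ on $\cB$, then the inexact method has $\dist(\bz^k,\Omega)=O(k^{-\alpha})$. If $N(t)\le N$ for all $t$, it reaches distance $\tau$ in $O(N\log(1/\tau))$ iterations. This can be much better than any bound based on a one-step contraction factor. For example, take one scenario and $\cT_1=\kappa^{-1}\left(\begin{smallmatrix}1&1\\-1&0\end{smallmatrix}\right)$ with $\kappa\ge1$. The error-bound modulus is of order $\kappa$, and $\|J\|\ge(1+\kappa^{-2})^{-1/2}$. The eigenvalues of $\cT_1$ have real part $1/(2\kappa)$ and its eigenvectors do not depend on $\kappa$. So $N(t)=O(\kappa)$, while the one-step factor gives only $O(\kappa^2)$.
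\end{remark}

The last result shows which hypotheses cannot be relaxed. Part (ii) is the anchored analogue of an example in \cite{SS99b}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Take one scenario, identify $\mathbb{R}^2$ with $\mathbb{C}$, and let $\cT_1(y)=\ii\omega y$ with $\omega>0$. Let $z^0\neq0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\beta_k\equiv0$, $\rho>0$, and $0<\delta<1$. If $q=\rho^2+\delta\ge1$, there is a run satisfying \eqref{eq:crit} in which $|z^k|$ is constant. If $q<1$, there are runs whose asymptotic number of iterations per halving, divided by that of exact PHA, tends to a limit of at least $(1-\delta)/(1-q)$ as $\omega\to0$.
\item Let $\gamma>0$, and replace $\zh^k$ by $\bze^k$ in the iteration of Theorem~\ref{thm:hpe}. For small $\omega$, there is a run with $e_k\le\gamma|a^k|$ in which $|z^k|\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
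\emph{Statement (i).} Put $\gamma=\min\{1,\rho/\sqrt{1-\delta}\}$ and $\alpha=\gamma/(1+\gamma)\le1/2$. At the center $z^k$, choose $\zeta^k=z^k/(1+\ii(1-\alpha)\omega)$, $g^k=\ii\omega\zeta^k$, and $\varepsilon_k=0$. Then $a^k=(1-\alpha)g^k$, $e_k=\alpha|g^k|=\gamma|a^k|$, and
\begin{equation*}
\frac{|z^{k+1}|^2}{|z^k|^2}=\frac{1+\alpha^2\omega^2}{1+(1-\alpha)^2\omega^2}\le1 .
\end{equation*}
So $|a^k|$ is nonincreasing. If $\sigma_0^2=|a^0|^2/(1-\delta)$, then $\sigma_k^2\ge|a^k|^2/(1-\delta)$ by induction, and \eqref{eq:crit} holds.

For $q\ge1$, we have $\alpha=1/2$, and the displayed ratio equals one. For $q<1$, it equals $1-(1-2\alpha)\omega^2+O(\omega^4)$, whereas exact PHA has the ratio $(1+\omega^2)^{-1}$. The limit in question is therefore
\begin{equation*}
\frac1{1-2\alpha}=\frac{1+\gamma}{1-\gamma}\ge\frac1{1-\gamma^2}=\frac{1-\delta}{1-q}.
\end{equation*}

\emph{Statement (ii).} Put $\mu=1+(\gamma-\ii)\omega$, and choose $\zeta^k=\mu z^k$, $g^k=\ii\omega\zeta^k$, and $\varepsilon_k=0$. Then $a^k=(\ii-\gamma)\omega z^k$ and $g^k-a^k=(\gamma\omega+O(\omega^2))z^k$. Thus $e_k/|a^k|$ does not depend on $k$ and tends to $\gamma/\sqrt{1+\gamma^2}<\gamma$ as $\omega\to0$. The uncorrected iterates satisfy $(k+1)z^k=(1+\mu+\cdots+\mu^k)z^0$, and $|\mu|>1$.
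\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

For solvable monotone SVIs and a fixed compatible metric, progressive hedging can attain the optimal order of outer complexity while each scenario reduces its warm-start error by only a fixed factor per iteration. The residual correction makes errors accumulate through their squares, and the lagged budget keeps each tolerance comparable to the warm-start error. The same comparison with the exact iteration accelerates the HPE method under its original criterion.

Several questions remain. We have not treated metrics that change infinitely often; if they change finitely often, as in the experiments of \cite{ZYS}, the results apply to the run started at the last change. The estimate \eqref{eq:hperate} concerns the best iterate, and we do not know whether it holds for the last one. The constants have not been optimized, and Algorithm~\ref{alg} has not been tested numerically.

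%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

\bibitem{AKW} A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. In \emph{Proc. ICML}, 2024.

\bibitem{BSS} R. S. Burachik, C. Sagastiz\'abal, and S. Scheimberg. An inexact method of partial inverses and a parallel bundle method. \emph{Optim. Methods Softw.}, 21:385--400, 2006.

\bibitem{BLP} E. L. Buscaglia, P. A. Lotito, and L. A. Parente. An inexact algorithm for stochastic variational inequalities. \emph{Oper. Res. Lett.}, 52, 2024.

\bibitem{COZ} Y. Cai, A. Oikonomou, and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. In \emph{Proc. ICML}, 2024.

\bibitem{RECAPP} Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: crafting a more efficient catalyst for convex optimization. In \emph{Proc. ICML}, 2022.

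\bibitem{Diak} J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In \emph{Proc. COLT}, 2020.

\bibitem{HALM} Halpern averaging and adaptive restart in proximal augmented Lagrangian methods. Preprint, arXiv:2612.45949.

\bibitem{Kim} D. Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190:57--87, 2021.

\bibitem{LLZ} G. Lan, S. Lee, and Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. \emph{Math. Program.}, 180:237--284, 2020.

\bibitem{Lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15:405--418, 2021.

\bibitem{Catalyst} H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. \emph{J. Mach. Learn. Res.}, 18(212):1--54, 2018.

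\bibitem{LuYang} H. Lu and J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.

\bibitem{AMS16} M. Marques Alves, R. D. C. Monteiro, and B. F. Svaiter. Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds. \emph{SIAM J. Optim.}, 26:2730--2743, 2016.

\bibitem{MS10} R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.}, 20:2755--2787, 2010.

\bibitem{ParkRyu} J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{Proc. ICML}, 2022.

\bibitem{R76} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{RS19} R. T. Rockafellar and J. Sun. Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging. \emph{Math. Program.}, 174:453--471, 2019.

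\bibitem{RW91} R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. \emph{Math. Oper. Res.}, 16:119--147, 1991.

\bibitem{RW17} R. T. Rockafellar and R. J.-B. Wets. Stochastic variational inequalities: single-stage to multistage. \emph{Math. Program.}, 165:331--360, 2017.

\bibitem{SS99} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.

\bibitem{SS99b} M. V. Solodov and B. F. Svaiter. A hybrid projection--proximal point algorithm. \emph{J. Convex Anal.}, 6:59--70, 1999.

\bibitem{SS00} M. V. Solodov and B. F. Svaiter. Error bounds for proximal point subproblems and associated inexact proximal point algorithms. \emph{Math. Program.}, 88:371--389, 2000.

\bibitem{Spingarn} J. E. Spingarn. Partial inverse of a monotone operator. \emph{Appl. Math. Optim.}, 10:247--265, 1983.

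\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38:431--446, 2000.

\bibitem{YR21} T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{Proc. ICML}, 2021.

\bibitem{YRflock} T. Yoon and E. K. Ryu. Accelerated minimax algorithms flock together. \emph{SIAM J. Optim.}, 35, 2025.

\bibitem{ZYS} M. Zhang, L. Yang, and J. Sun. A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities. arXiv:2611.13547, 2026.

\bibitem{Zhou} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

\end{thebibliography}

\end{document}
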